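# Smoothness of Singular Value Functions: Estimates of Every Order, Independent of Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** By Lidskii's theorem, an absolutely symmetric function and the corresponding function of singular values have the same Lipschitz constant in every symmetric norm. We prove a counterpart for Hölder smoothness of every non-integer order, up to a factor independent of the size of the matrices. It covers matrix-valued spectral operators and requires neither separability nor convexity. The symmetric norm on the values is arbitrary. The norm on the argument must have lower Boyd index greater than one, which admits the operator norm and the Schatten $p$-norms with $p>1$, but not the trace norm. At integer orders we obtain an estimate of Zygmund type. As an application, for non-integer $s>1$ the norm of a separable symmetric sequence space is uniformly $C^s$ if and only if the norm of its operator ideal is.

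**Mathematics Subject Classifications (2020):** Primary 15A18, 47A55; secondary 47B10, 46B20, 26B35.

**Key words:** singular values, spectral operator, unitarily invariant norm, Hölder smoothness, finite differences, Lidskii.

## 1. Introduction

Lewis and Sendov [15] computed the subdifferentials of a singular value function $f\circ\sigma$ from those of $f$, and used the formula to derive Lidskii's theorem. That theorem is a quantitative transfer principle: Lipschitz constants pass from $f$ to $f\circ\sigma$, whatever the dimension and however close together the singular values lie. By contrast, the remainder in their expansion of $\sigma$ [15, Section 5.1] depends on the gaps between singular values. Here we ask whether the uniformity in Lidskii's theorem persists at higher orders.

In a fixed dimension, the transfer of smoothness is well understood. Ball [6] proved it for the Hölder classes of functions of eigenvalues, and Sylvester [21] for the classes $C^k$. Sendov [18] found formulae for the derivatives. Matrix-valued *spectral operators*, which include gradients and proximal maps, are studied in [10].

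Estimates of every order that do not depend on the dimension are known for separable maps, which apply one scalar function to each eigenvalue. Aleksandrov and Peller showed that Hölder–Zygmund functions are operator Hölder–Zygmund [2], and obtained versions for Schatten classes and other ideals [3]. Ricard [17] proved Hölder estimates for the Mazur maps, and Potapov and Sukochev [16] determined the order of differentiability of the Schatten norms. These proofs use the separable structure. Non-separable estimates are also in demand: one of order three, for a particular function, is central to [5], and a general one of order two was conjectured in [1]. We know of no published result of this kind for arbitrary order.

Our main result, Theorem 2.1, gives such estimates. Let $g$ be a symmetric function or map on $\mathbb R^n$, and let $G$ be the corresponding function of matrices. For every integer $k\ge0$ and every $0<\alpha<1$, we show that the $\alpha$-Hölder constants of the $k$th derivatives satisfy

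$$[D^kg]_\alpha\le [D^kG]_\alpha\le C\,[D^kg]_\alpha .$$

Arguments and values may be measured in different symmetric norms. The norm on the argument must satisfy the dilation condition (1) below, and $C$ depends only on $k$, $\alpha$ and the constants in that condition. At integer orders we bound higher finite differences instead.

The proof has two parts. In Section 3 we split an arbitrary perturbation into a bounded number of pieces. One piece is nearly tangent to an orbit, and each of the others nearly commutes with a matrix not far away. In Sections 4 and 5 we show that $G$ is close to a polynomial along each piece. The errors involve the constant we are trying to estimate, but with a small coefficient, so they can be absorbed. The splitting adapts the device behind the Weyl–von Neumann–Kuroda theorem [14], and the absorption follows Simon [19]. The last two sections apply the result to derivatives and to norms.

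## 2. Definitions and Preliminary Results

Let $n\le m$, let $M_{n,m}$ be the space of real $n\times m$ matrices, and let $\sigma(X)$ be the vector of singular values of $X$ in nonincreasing order. We use the following notation.

- $\hat x$ is the nonincreasing rearrangement of $(|x_1|,\dots,|x_n|)$.
- $\|\cdot\|_E$ and $\|\cdot\|_F$ are norms on $\mathbb R^n$ invariant under signed permutations. For matrices, $\|X\|_E=\|\sigma(X)\|_E$, and likewise for $F$.
- Balls are closed, unless stated otherwise, and are taken in the norm $\|\cdot\|_E$.
- $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are the operator and trace norms of a matrix.
- $\Delta_H^dG(X)=\sum_{i=0}^d(-1)^{d-i}\binom di G(X+iH)$.
- For a positive integer $a$, the dilation $D_ax\in\mathbb R^n$ is given by $(D_ax)_k=\hat x_{\lceil k/a\rceil}$.

The *dilation condition*, with constants $q>1$ and $\kappa$, is

$$\|D_ax\|_E\le\kappa\,a^{1/q}\|x\|_E\quad\text{for all }a\text{ and }x.\tag{1}$$

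It is a quantitative way of saying that the lower Boyd index exceeds one. The $\ell_p$ norm, for $1<p\le\infty$, satisfies it with $\kappa=1$ and $q=\min\{p,2\}$. Lowering $q$ if necessary, we always assume $q\le2$.

Let $\Omega\subseteq\mathbb R^n$ be open and invariant under signed permutations $P$. We call $g$ *symmetric* if either $g:\Omega\to\mathbb R$ and $g(Px)=g(x)$, or $g:\Omega\to\mathbb R^n$ and $g(Px)=Pg(x)$. Its *lift* $G$ is defined on $\sigma^{-1}(\Omega)$ by

$$G(U^T(\operatorname{Diag}x)V)=g(x),\qquad\text{respectively}\qquad G(U^T(\operatorname{Diag}x)V)=U^T(\operatorname{Diag}g(x))V,$$

for orthogonal $U$ and $V$. The lift is well defined [10], and it is continuous when $g$ is. In the scalar case $\|\cdot\|_F$ means absolute value.

We treat the *eigenvalue case* at the same time. There the matrices are symmetric, $U=V$, the matrices $P$ are ordinary permutations, and the eigenvalue map replaces $\sigma$. The norms are as before. All proofs apply equally to complex matrices, with adjoints in place of transposes.

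Fix an integer $d$ and a real number $s$ with $0<s<d$. We say $g$ has *order $s$ with constant $A$* if it is continuous and, on each ball of radius $r$ contained in $\Omega$, lies within $Ar^s$ of a polynomial of degree less than $d$. Distance here is measured by $\|\cdot\|_F$. By Taylor's formula, this holds if $s=k+\alpha$ with $0<\alpha\le1$ and

$$[D^kg]_\alpha:=\sup_{x\ne y}\frac{\|D^kg(x)-D^kg(y)\|}{\|x-y\|_E^\alpha}\le A,$$

where the numerator is the norm of a $k$-linear map from $E$ to $F$.

**THEOREM 2.1 (Smoothness Transfer).** *Suppose $\|\cdot\|_E$ satisfies* (1)*. There is a constant $C$, depending only on $s,d,q,\kappa$, such that the lift $G$ of any symmetric $g$ of order $s$ with constant $A$ has the following properties.*

(i) *If $\Omega=\mathbb R^n$, then all $X$ and $H$ satisfy*
$$\|\Delta^d_HG(X)\|_F\le CA\|H\|_E^s .$$

(ii) *If the ball of radius $R$ about $X$ lies in $\sigma^{-1}(\Omega)$ and $d\|H\|_E\le R$, then*
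$$\|\Delta^d_HG(X)\|_F\le C\Big(A+R^{-s}\sup_\Omega\|g\|_F\Big)\|H\|_E^s .$$

*The same statements hold in the eigenvalue case.*

To handle both cases together, we identify $X\in M_{n,m}$ with the symmetric matrix $\left(\begin{smallmatrix}0&X\\X^T&0\end{smallmatrix}\right)$. These are exactly the symmetric matrices that anticommute with $J=\operatorname{Diag}(I_n,-I_m)$. We write $\mathcal V$ for this space, or for the space of all symmetric matrices in the eigenvalue case. The norms $\|\cdot\|_E$ and $\|\cdot\|_F$ on $\mathcal V$ keep their earlier meaning.

A *generator* is a skew-symmetric matrix $K$, required in the rectangular case to commute with $J$. For $U=e^K$ we have $G(U^TXU)=U^TG(X)U$, or $G(U^TXU)=G(X)$ in the scalar case.

We need four classical results.

**BLOCK INEQUALITY.** *If $\{P_i\}$ and $\{Q_i\}$ are two families of mutually orthogonal projections, then $\|\sum_iP_iZQ_i\|\le\|Z\|$ in every unitarily invariant norm. In particular, $\sum_i\|P_iZQ_i\|_1\le\|Z\|_1$.*

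(Average over choices of signs.)

**SYLVESTER EQUATION THEOREM.** *For each $r>0$ there is a real function $\psi_r$, equal to $1/x$ for $|x|\ge r$, with the following property. Given symmetric matrices $B$ and $X$, let $\Gamma_r$ multiply each entry $u^TZv$, where $Bu=bu$ and $Xv=xv$, by $\psi_r(b-x)$. Then $\|\Gamma_r(Z)\|\le C\|Z\|/r$ in every unitarily invariant norm, with $C$ absolute.*

(See [7].)

**COTLAR–STEIN LEMMA.** *Finitely many skew-symmetric matrices $K_i$ satisfy $\|\sum_iK_i\|_\infty\le\max_i\sum_j\|K_jK_i\|_\infty^{1/2}$.*

(See [20, Chapter VII].)

**WHITNEY–MARCHAUD THEOREM.** *Let $\varphi$ be a continuous real function on a fixed cube in $\mathbb R^l$. If all its $d$th differences inside the cube are bounded by $\varepsilon$, then $|\varphi-P|\le C\varepsilon$ for some polynomial $P$ of degree less than $d$. If they satisfy $|\Delta^d_h\varphi|\le\varepsilon|h|^s$, then moreover $\|\varphi-P\|_{C^\beta}\le C\varepsilon$ for each non-integer $\beta\in(0,s]$. The constants depend only on $l,d,s,\beta$ and the cube.*

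(See [8, 11], and [9] for one variable.)

Symmetry enters through the invariance of $G$ and through the next lemma, which rests on the block structure used in [15, Section 3].

**LEMMA 2.2 (Commuting Matrices).** *Let $B_0\in\mathcal V$. Suppose $g$ is within $\varepsilon$ of a polynomial of degree less than $d$ on the ball of radius $r$ about $\sigma(B_0)$. Then $G$ is within $\varepsilon$ of a polynomial of degree less than $d$ on the set*
$$\{Z\in\mathcal V: ZB_0=B_0Z,\ \|Z-B_0\|_E\le r\}.$$
*Also, the lift of a symmetric polynomial is a polynomial of no larger degree.*

*Proof.* Return to rectangular notation, and assume $B_0=\operatorname{Diag}x$ with $x=\sigma(B_0)$. Commutation means that $B_0Z^T$ and $B_0^TZ$ are symmetric. Hence $Z$ is block diagonal. It has a symmetric block $Z_l$ for each distinct nonzero entry of $x$, and a last, rectangular block for the zero entries. Diagonalizing the blocks gives $Z=U^T(\operatorname{Diag}z)V$, where $(U,V)$ fixes $B_0$. Thus $\|z-x\|_E=\|Z-B_0\|_E$.

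By averaging, we may assume the approximating polynomial $P$ is symmetric under the stabilizer of $x$. An invariant polynomial of that group is a polynomial in the power sums of the blocks of $z$, with only even powers for the last block. These sums are traces of powers of $Z_l$, or of $Z_l^TZ_l$ for the last block. This settles the scalar case.

In the vector case, $P_i$ is invariant under those elements of the stabilizer that fix the $i$th coordinate. So for $i$ in block $l$ we have $P_i(z)=\sum_ep_{l,e}(z)z_i^e$, with invariant coefficients, and with only odd $e$ for the last block. The matrix $U^T(\operatorname{Diag}P(z))V$ therefore has blocks $\sum_ep_{l,e}(z)Z_l^e$, where in the last block $Z_l^e$ means $Z_l(Z_l^TZ_l)^{(e-1)/2}$. This is a polynomial in $Z$, and homogeneous parts keep their degrees.

The final assertion is the same computation with $B_0=0$. The eigenvalue case is identical, without the last block. □

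## 3. Splitting a Perturbation

Throughout this section $X,H\in\mathcal V$ are fixed, with $H\ne0$. The letter $C$ denotes constants depending only on $q$ and $\kappa$.

### 3.1. A NORM ADAPTED TO THE PERTURBATION

Put $p=(1+q)/2$ and $\gamma=p-1\in(0,1/2]$. Write $s_i(Z)$ for the singular values of a square matrix $Z$, and let $s_i=s_i(H)$. For $t>0$ define

$$\Phi(t)=t^{-\gamma}\sum_{s_i>t}s_i^p,\qquad \Psi_Z(t)=\sum_i(s_i(Z)-t)_+=\min\{\|Z'\|_1:\|Z-Z'\|_\infty\le t\}.$$

The set $\{Z:\Psi_Z\le\Phi\}$ is compact, convex and unitarily invariant, and it contains $H$. It is thus the unit ball of a unitarily invariant norm $\|\cdot\|_H$, and $\|H\|_H\le1$. Since $\Phi$ is nonincreasing, for any $t,\eta>0$,

$$\|Z\|_\infty\le\eta t\ \text{ and }\ \|Z\|_1\le\eta\Phi(t)\quad\Longrightarrow\quad\|Z\|_H\le\eta.\tag{2}$$

The next lemma is the only place where we use (1).

**LEMMA 3.1 (Comparison).** *Every $Z\in\mathcal V$ satisfies $\|Z\|_E\le C\|Z\|_H\|H\|_E$.*

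*Proof.* Suppose $\|Z\|_H\le1$. The number of singular values of $Z$ exceeding $2t$ is at most $\Psi_Z(t)/t\le\sum_{s_i>t}(s_i/t)^p$. Let $a_k=(k^{-1}\sum_{i\le k}s_i^p)^{1/p}\ge s_k$. For $t=2a_k$ this count is less than $k$, so $s_k(Z)\le4a_k$.

In the rectangular case every singular value appears twice. Taking $k$ even gives the same inequality for the original $n\times m$ matrices.

Finally, any nonnegative nonincreasing vector $x$ satisfies
$$\frac1k\sum_{i\le k}x_i^p=\int_0^1x^p_{\lceil k\theta\rceil}\,d\theta\le\sum_{l\ge1}2^{-l}(D_{2^l}x)_k^p\le\Big(\sum_{l\ge1}2^{-l/p}(D_{2^l}x)_k\Big)^p.$$
Since $p<q$, the result follows from (1). □

Let $\Lambda$ be a power of $3$, always assumed larger than a suitable constant depending on $q$. *The constants $C$ do not depend on $\Lambda$.* For integers $j$ put
$$h_j=\Lambda^{-j},\qquad\Phi_j=\Phi(h_{j+1}).$$
The definition of $\Phi$ and implication (2) give

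$$\Phi_{j-l}\le\Lambda^{-\gamma l}\Phi_j\quad(l\ge0),\tag{3}$$

$$\|Z\|_\infty\le h_{i+2}\ \text{ and }\ \|Z\|_1\le\Lambda^{-1}\Phi_i\quad\Longrightarrow\quad\|Z\|_H\le\Lambda^{-1}.\tag{4}$$

Call a finite family $(Z_j)$ *tame* if $\|Z_j\|_\infty\le\Lambda^ch_j$ and $\|Z_j\|_1\le\Lambda^c\Phi_j$ for all $j$, with an exponent $c\ge0$ depending only on $q$.

**LEMMA 3.2 (Summation).** *A tame family satisfies $\|\sum_jZ_j\|_H\le C(\max_j\|Z_j\|_H+\Lambda^{-1})$.*

*Proof.* Fix an integer $l$ with $\gamma l\ge c+1$. Given $t$, choose $i$ with $h_{i+1}<t\le h_i$, so that $\Phi_{i-1}\le\Phi(t)$.

The terms with $j>i+l$ have total operator norm at most $2t/\Lambda$. By (3), the terms with $j<i-l$ have total trace norm at most $C\Phi(t)/\Lambda$. The sum $Z'$ of the remaining terms satisfies $\Psi_{Z'}(\mu t)\le\mu\Phi(t)$, where $\mu=(2l+1)\max_j\|Z_j\|_H$. Hence the whole sum $Z$ satisfies
$$\Psi_Z((\mu+2/\Lambda)t)\le(\mu+C/\Lambda)\Phi(t)$$
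for every $t$. □

### 3.2. THE PIECES

For $r$ an integer power of $3$, the *cells of size $r$* are
$$I_0=[-r/2,r/2],\qquad I_i=\big((i-\tfrac12)r,(i+\tfrac12)r\big],\qquad I_{-i}=-I_i\quad(i\ge1).$$
Each is the union of three cells of size $r/3$. For a symmetric matrix $B$, let $B_{[r]}$ be obtained by moving each eigenvalue to the midpoint of its cell. Thus $\|B-B_{[r]}\|_\infty\le r/2$.

A subspace is *$r$-graded* for $B$ if it is invariant under the spectral projections of $B$ for all cells of size $r$. The orthogonal projection onto it then commutes with $B_{[r]}$. The *$r$-hull* of a subspace is the smallest $r$-graded subspace containing it. If $\mathcal L$ is $r$-graded and $\varepsilon\le r$, then its $\varepsilon$-hull $\mathcal L'$ satisfies

$$\varepsilon\dim\mathcal L'\le r\dim\mathcal L.\tag{5}$$

Let $P_i$ be the spectral projections of $X$ for the cells of size $r$, and put
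$$\mathcal N_r(Z)=\sum_{|i-i'|\le1}P_iZP_{i'} .$$
By the Block Inequality, this sum and each of its subsums has norm at most $3\|Z\|$, in every unitarily invariant norm.

Choose integers $a,b,N$, depending only on $q$, with

$$\gamma(a-2)\ge2,\qquad\gamma(b-2)\ge a+3,\qquad\gamma(N-6)\ge a+b+4.\tag{6}$$

Write $H=\sum_jH_j$, where $H_j$ is the spectral part of $H$ whose eigenvalues have absolute value in $(h_{j+1},h_j]$. Only a finite range of *levels* $j$ is needed, and
$$\|H_j\|_\infty\le h_j,\qquad\|H_j\|_1\le\Phi_j,\qquad\|H_j\|_H\le1.$$

At level $j$ we use cells of size $h_{j-1}=\Lambda h_j$. The *far part* of $H_j$ is $F_j=H_j-\mathcal N_{h_{j-1}}(H_j)$. Assign each remaining block $P_iH_jP_{i'}$ to the least $e\in\{0,1,2\}$ that is congruent modulo $3$ to neither $|i|$ nor $|i'|$. Let $Z_{j,e}$ be the sum of the blocks assigned to $e$. The pieces are

$$Y_0=\sum_jF_j,\qquad Y_{c,e}=\sum_{j\equiv c\ (\mathrm{mod}\ N)}Z_{j,e}\quad(0\le c<N,\ 0\le e\le2).$$

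These $3N+1$ matrices add up to $H$. By Lemma 3.2, each has $\|\cdot\|_H$ at most $C$.

Every construction in this section is symmetric under reflection of the real line. In the rectangular case, $J$ exchanges the spectral subspaces for $I$ and $-I$ of any matrix in $\mathcal V$. Consequently the pieces lie in $\mathcal V$, the subspaces and hulls built below are $J$-invariant, and the skew-symmetric matrices built below are generators.

### 3.3. THE FAR PIECE

**LEMMA 3.3 (Far Piece).** *There is a generator $K$ with $\|K\|_\infty\le C/\Lambda$ and $\|Y_0-[X,K]\|_H\le C/\Lambda$.*

*Proof.* The matrix $F_j$ joins only eigenvalues of $X$ that are at least $h_{j-1}$ apart. The Sylvester Equation Theorem, with $B=X$, gives a generator $K_j=\Gamma_{h_{j-1}}(F_j)$ with $[X,K_j]=F_j$ and

$$\|K_j\|_\infty\le C/\Lambda,\qquad\|K_j\|_1\le C\Phi_j/h_{j-1},\qquad\|K_j\|_H\le C/h_{j-1}.\tag{7}$$

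The sum of the $K_j$ may be large, so we modify them to make them almost orthogonal.

For $l\ge2$, consider cells of size $r=h_{j-l}$. The matrix $K_j-\mathcal N_r(K_j)=\Gamma_r(F_j-\mathcal N_r(F_j))$ has operator norm at most $C\Lambda^{-l}$. Let $\mathcal L_{j,l}$ be spanned by those right singular vectors of the individual blocks of $\mathcal N_r(K_j)$ whose singular values exceed $\Lambda^{-l}$. This subspace is $r$-graded for $X$, and its dimension is at most $3\Lambda^l\|K_j\|_1$. Hence

$$h_{j-l}\dim\mathcal L_{j,l}\le C\Lambda^{2l-1}\Phi_j,\qquad |K_jv|\le C\Lambda^{-l}|v|\quad\text{for }v\perp\mathcal L_{j,l}.\tag{8}$$

Put $l(u)=2+\lfloor\gamma u/4\rfloor$. Let $\mathcal A_i$ be the $h_i$-hull of the sum of all $\mathcal L_{j,l}$ with $j\le i-N$ and $2\le l\le l(i-j)$. These subspaces increase with $i$. By (5), (8), (3) and (6),

$$h_i\dim\mathcal A_i\le C\sum_{j\le i-N}\Lambda^{3+\gamma(i-j)/2}\Phi_j\le C\Lambda^{3+3\gamma-\gamma N/2}\Phi_{i-3}\le C\Lambda^{-3}\Phi_{i-3}.\tag{9}$$

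Let $\Pi_i$ be the orthogonal projection onto $\mathcal A_i^\perp$. Set $\tilde K_i=\Pi_iK_i\Pi_i$ and $K=\sum_i\tilde K_i$. If $i-j\ge N$, then $\Pi_j\Pi_i=\Pi_i$, so (7) and (8) give
$$\|\tilde K_i\tilde K_j\|_\infty=\|\tilde K_j\tilde K_i\|_\infty\le\|K_j\Pi_i\|_\infty\|K_i\|_\infty\le C\Lambda^{-l(i-j)-1}.$$
For $|i-j|<N$ we use the bound $C\Lambda^{-2}$. The Cotlar–Stein Lemma yields $\|K\|_\infty\le C/\Lambda$.

Now put $T_i=X-X_{[h_i]}$. Since $\Pi_i$ commutes with $X_{[h_i]}$,
$$F_i-[X,\tilde K_i]=(F_i-\Pi_iF_i\Pi_i)+\Pi_i[T_i,K_i]\Pi_i-[T_i,\tilde K_i].$$
By (7), the last two terms have $\|\cdot\|_H$ at most $C/\Lambda$. The first term has operator norm at most $8h_i\le h_{i-1}$ and rank at most $2\dim\mathcal A_i$. By (9) its trace norm is at most $\Lambda^{-1}\Phi_{i-3}$, so (4) bounds its norm $\|\cdot\|_H$ by $1/\Lambda$.

The whole expression has operator norm at most $Ch_i$ and trace norm at most $C\Phi_i$. These errors therefore form a tame family, and Lemma 3.2 completes the proof. □

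### 3.4. THE NEAR PIECES

The next lemma must hold at base points other than $X$, because we shall move along all the pieces at once.

**LEMMA 3.4 (Near Pieces).** *Let $Y=Y_{c,e}$, and let $B$ be $X$ plus a linear combination of the pieces with coefficients in $[0,1]$. There are $B',Y',B_0\in\mathcal V$ such that $B_0$ commutes with both $B'$ and $Y'$, and*
$$\|B-B'\|_H\le C/\Lambda,\qquad\|Y-Y'\|_H\le C/\Lambda,\qquad\|B-B_0\|_H\le\Lambda^C.$$

*Proof.* We have $\|B-X\|_H\le C$. Consider only levels $j\equiv c$ modulo $N$, and at each level write $Z_j=Z_{j,e}$ and $r=h_{j-1}$. We modify $Z_j$ three times, and then construct $B'$ and $B_0$.

*Step 1: passing from $X$ to $B$.* Remove from the real line the cells $I_i$ of size $r$ with $|i|\equiv e$ modulo $3$. What remains is a union of intervals $S$, each consisting of at most three cells. If $R_S$ is the spectral projection of $X$ for $S$, then $Z_j=\sum_SR_SZ_jR_S$.

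Enlarge each $S$ by one cell of size $r/3$ at either end. The resulting *windows* are disjoint and have length less than $4r$. Let $Q_S$ be the spectral projection of $B$ for the window around $S$. Put $R=\sum_SR_S$ and $W=\sum_SQ_SR_S$, so that $\|W\|_\infty\le1$. Points outside a window are at distance at least $r/3$ from its interval $S$, so
$$R-W=\sum_S(I-Q_S)R_S=\sum_S(I-Q_S)\,\Gamma_{r/3}(B-X)\,R_S .$$
The Block Inequality gives $\|R-W\|_H\le2\|\Gamma_{r/3}(B-X)\|_H\le C/r$. The matrix $Z_j^{(1)}=WZ_jW^T$ is supported in the windows of $B$ and is block diagonal with respect to them. Moreover,
$$\|Z_j-Z_j^{(1)}\|_H\le2\|R-W\|_H\|Z_j\|_\infty\le C/\Lambda .$$

*Step 2: reducing the rank.* Obtain $Z_j^{(2)}$ from $Z_j^{(1)}$ by replacing the eigenvalues of absolute value at most $h_{j+a}$ with zero. The discarded part has trace norm at most $3\Phi_j\le\Lambda^{-1}\Phi_{j+a-2}$, so by (4) its norm $\|\cdot\|_H$ is at most $1/\Lambda$. The matrix $Z_j^{(2)}$ has the same block structure, and its rank is at most $3\Phi_j/h_{j+a}$.

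*Step 3: separating the levels.* Put $\varepsilon_j=h_{j+b}$, and take all hulls with respect to $B$. Starting from the zero subspace, define inductively
$$\mathcal L_j'=\text{the }\varepsilon_j\text{-hull of }\mathcal L_{j-N},\qquad\mathcal L_j=\text{the }\varepsilon_j\text{-hull of }\mathcal L_{j-N}+\operatorname{range}Z_j^{(2)} .$$
Let $w_j=\varepsilon_j\dim\mathcal L_j$. A window is a union of at most $4r/\varepsilon_j$ cells of size $\varepsilon_j$. Together with (5) this gives $w_j\le w_{j-N}+12\Lambda^{a+1}\Phi_j$. By (3) and (5),

$$w_j\le\Lambda^{a+2}\Phi_j,\qquad\varepsilon_j\dim\mathcal L_j'\le\Lambda^{a+2}\Phi_{j-N}.\tag{10}$$

Let $\Pi_j$ be the orthogonal projection onto $\mathcal L_j\ominus\mathcal L_j'$. These projections are mutually orthogonal, and the range of $\Pi_j$ is $\varepsilon_j$-graded. Put $Z_j^{(3)}=\Pi_jZ_j^{(2)}\Pi_j$.

The difference $Z_j^{(2)}-Z_j^{(3)}$ has operator norm at most $6h_j\le h_{j-1}$ and rank at most $2\dim\mathcal L_j'$. By (10), (3) and (6), its trace norm is at most
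$$12\Lambda^{a+b+2}\Phi_{j-N}\le\Lambda^{-1}\Phi_{j-3}.$$
So (4) applies again. The family $(Z_j-Z_j^{(3)})$ is tame, and Lemma 3.2 shows that $Y'=\sum_jZ_j^{(3)}$ satisfies $\|Y-Y'\|_H\le C/\Lambda$.

*Step 4: the matrix $B'$.* Let $\Pi=I-\sum_j\Pi_j$ and $B'=\Pi B\Pi+\sum_j\Pi_jB\Pi_j$. With $T_j=I-\sum_{i\le j}\Pi_i$, we have
$$B-B'=\sum_j(\Pi_jBT_j+T_jB\Pi_j).$$
Since $\Pi_j$ commutes with $B_{[\varepsilon_j]}$ and $\Pi_jT_j=0$, we may replace $B$ by $B-B_{[\varepsilon_j]}$ in the $j$th term. That term thus has operator norm at most $h_{j+b}$ and trace norm at most
$$w_j\le\Lambda^{a+2}\Phi_j\le\Lambda^{-1}\Phi_{j+b-2}.$$
By (4) and Lemma 3.2, $\|B-B'\|_H\le C/\Lambda$.

*Step 5: the matrix $B_0$.* The windows of level $j$, together with the cells of size $r/3$ left between them, partition the real line. Obtain $B^{(j)}$ from $B$ by moving each eigenvalue to the midpoint of its part. Then $\|B-B^{(j)}\|_\infty\le2r$, and $B^{(j)}$ commutes with $B$, $\Pi_j$ and $Z_j^{(2)}$. It follows that
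$$B_0=\Pi B\Pi+\sum_j\Pi_jB^{(j)}\Pi_j$$
commutes with $B'$ and $Y'$.

The $j$th term of $B_0-B'$ has operator norm at most $2\Lambda h_j$ and trace norm at most $2\Lambda^{b+1}w_j$. By (10) these terms form a tame family, and by (2), with $t=h_{j+1}$, each has $\|\cdot\|_H$ at most $\Lambda^C$. Lemma 3.2 gives the last estimate. □

**THEOREM 3.5 (Splitting).** *Assume* (1)*. There are $\nu$ and $C$, depending only on $q,\kappa$, and for each $\eta\in(0,1)$ a number $L\ge1$, depending only on $\eta,q,\kappa$, with the following property. Given $X,H\in\mathcal V$ and $\delta=\|H\|_E$, we can write $H=Y_0+\dots+Y_\nu$ in $\mathcal V$, with $\|Y_i\|_E\le C\delta$, so that at every point $B=X+\sum_it_iY_i$ with $t\in[0,1]^{\nu+1}$:*

(i) *some generator $K$ satisfies $\|K\|_\infty\le\eta$ and $\|Y_0-[B,K]\|_E\le\eta\delta$;*

(ii) *for each $i\ge1$ there are $B',Y',B_0\in\mathcal V$ such that $B_0$ commutes with $B'$ and $Y'$, and*
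$$\|B-B'\|_E\le\eta\delta,\qquad\|Y_i-Y'\|_E\le\eta\delta,\qquad\|B-B_0\|_E\le L\delta .$$

*Proof.* Take $\nu=3N$ and the pieces above. The generator in Lemma 3.3 satisfies $\|[B-X,K]\|_H\le C/\Lambda$. Now choose $\Lambda$ large and apply Lemmas 3.3, 3.4 and 3.1. □

It is essential for what follows that neither the number of pieces nor the bound on their norms depends on $\eta$.

## 4. Finite Differences – the Polynomial Case

From now on constants may also depend on $s$ and $d$. In this section $G$ is the lift of a symmetric polynomial of arbitrary degree. None of the estimates depends on that degree. Consider the following condition on a ball $\mathbb B\subseteq\mathcal V$.

> **(P)** For each ball contained in $\mathbb B$, with centre $B_0$ and radius $r$, the map $G$ is within $Ar^s$ of a polynomial of degree less than $d$ on the matrices in that ball which commute with $B_0$.

Put $\beta=\min\{s,1\}/2$.

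**LEMMA 4.1 (Improvement).** *There are constants $C_1$ and $C$ such that the following holds. Let $X,H,\delta,\eta,L$ be as in Theorem 3.5, and let $\mathbb B$ be the ball of radius $C_1L\delta$ about $X$. Suppose* (P) *holds, and that $\|\Delta_Y^dG(Z)\|_F\le M\|Y\|_E^s$ whenever $Z$ and $Z+dY$ lie in $\mathbb B$. Then for $0<\theta\le1/d$,*
$$\|\Delta^d_{\theta H}G(X)\|_F\le C\,(M\theta^d+M\eta^\beta+AL^s)\,\delta^s .$$

*Proof.* We take $C_1$ large enough that all points and balls used below lie in $\mathbb B$. Let $\ell$ be a linear functional with $|\ell(\cdot)|\le\|\cdot\|_F$.

We first show that differences are stable. Suppose $\|Z-X\|_E$ and $\|Y\|_E$ are at most $C\delta$, while $\|Z'-Z\|_E$ and $\|Y'-Y\|_E$ are at most $C\eta\delta$. Then

$$\|\Delta^d_{Y'}G(Z')-\Delta_Y^dG(Z)\|_F\le CM\eta^\beta\delta^s.\tag{11}$$

Indeed, apply the Whitney–Marchaud Theorem on $[0,d]^3$ to
$$t\mapsto\ell\,G\big(Z+t_1Y+t_2(Z'-Z)/\eta+t_3(Y'-Y)/\eta\big).$$
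This function is a polynomial of degree less than $d$ plus a remainder whose $C^\beta$ norm is at most $CM\delta^s$. The two differences in (11) use its values at $(i,\eta,i\eta)$ and at $(i,0,0)$, for $0\le i\le d$. Both annihilate the polynomial. Taking the supremum over $\ell$ gives (11).

Now let $Y_0,\dots,Y_\nu$ be given by Theorem 3.5, and define
$$\varphi(t)=\ell\,G\Big(X+\sum_it_iY_i\Big)\quad\text{on }[0,1]^{\nu+1},\qquad\varepsilon=(M\eta^\beta+AL^s)\delta^s .$$
We claim that on every segment of the cube parallel to an axis, $\varphi$ is within $C\varepsilon$ of a polynomial of degree at most $d$. Write the corresponding segment of matrices as $B+\tau Y_i$, for $0\le\tau\le1$.

If $i\ge1$, use Theorem 3.5(ii). The matrices $B'+\tau Y'$ commute with $B_0$ and lie within $CL\delta$ of it. By (P), all $d$th differences of $G$ along that segment are at most $CAL^s\delta^s$. By (11), those along the original segment are at most $C\varepsilon$. The Whitney–Marchaud Theorem proves the claim in this case.

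If $i=0$, use Theorem 3.5(i). Let $\tau,h\ge0$ with $\tau+(d+1)h\le1$, and put $U=e^{hK}$. For $0\le u\le1$, conjugation by $e^{uK}$ changes a matrix in $\mathcal V$ by at most $2\eta$ times its norm. Since
$$U^TBU-B=\int_0^he^{-uK}[B,K]e^{uK}\,du,$$
we obtain
$$\|U^T(B+\tau Y_0)U-(B+(\tau+h)Y_0)\|_E\le C\eta\delta,\qquad\|U^TY_0U-Y_0\|_E\le C\eta\delta .$$
Let $w(\tau)=\Delta^d_{hY_0}G(B+\tau Y_0)$. The invariance of $G$ and (11) give
$$\|U^Tw(\tau)U-w(\tau+h)\|_F\le CM\eta^\beta\delta^s .$$
Also $\|U^Tw(\tau)U-w(\tau)\|_F\le2\eta\|w(\tau)\|_F\le CM\eta\delta^s$. (In the scalar case, read $w(\tau)$ for $U^Tw(\tau)U$.) Hence the difference $w(\tau+h)-w(\tau)$, which has order $d+1$, is at most $C\varepsilon$. The claim follows as before.

Let $\mathcal I_i$ denote interpolation in the variable $t_i$ by polynomials of degree at most $d$, at $d+1$ fixed nodes. These operators are bounded in the supremum norm, and the claim gives $|\varphi-\mathcal I_i\varphi|\le C\varepsilon$. Telescoping, $|\varphi-\mathcal I_0\cdots\mathcal I_\nu\varphi|\le C\varepsilon$.

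Restrict this estimate to the diagonal. On $[0,1]$, the function $v(\tau)=\ell\,G(X+\tau H)$ is within $C\varepsilon$ of a polynomial $P$ of degree at most $d(\nu+1)$. By the Whitney–Marchaud Theorem, $v$ is also within $CM\delta^s$ of a polynomial $P_0$ of degree less than $d$. As the degree of $P-P_0$ is bounded,
$$|P^{(d)}|=|(P-P_0)^{(d)}|\le C(M\delta^s+\varepsilon)\quad\text{on }[0,1].$$
Therefore $|\Delta_\theta^dv(0)|\le C\theta^d(M\delta^s+\varepsilon)+C\varepsilon$. Take the supremum over $\ell$. □

**PROPOSITION 4.2 (Polynomial Estimate).** *Suppose* (P) *holds on the ball $\mathbb B$ with centre $X_*$ and radius $R$. If $d\|H\|_E\le R$, then*
$$\|\Delta_H^dG(X_*)\|_F\le C\Big(A+R^{-s}\sup_{\mathbb B}\|G\|_F\Big)\|H\|_E^s .$$

*Proof.* Let $\rho(X)=R-\|X-X_*\|_E$, and let $M_*$ be the supremum of

$$\rho(X)^s\,\frac{\|\Delta_Y^dG(X)\|_F}{\|Y\|_E^s}\tag{12}$$

over $X\in\mathbb B$ and $0<d\|Y\|_E\le\rho(X)$. It is finite, because $G$ is a polynomial and $s<d$. Let $\theta$ and $\eta$ be small numbers, to be chosen below, and put $c=\theta/(4C_1L)$.

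If $\|Y\|_E>c\rho(X)$, then (12) is at most $2^dc^{-s}\sup_{\mathbb B}\|G\|_F$.

Otherwise apply Lemma 4.1 at $X$ to the perturbation $Y/\theta$. The ball in that lemma has radius at most $\rho(X)/4$. On it $\rho\ge\rho(X)/2$, so the hypothesis on differences holds with $M=2^sM_*/\rho(X)^s$. Hence (12) is at most
$$C(\theta^{d-s}+\eta^\beta\theta^{-s})M_*+C(L/\theta)^sAR^s .$$

The constant here depends on neither $\theta$ nor $\eta$. Choose first $\theta$, and then $\eta$, so that the coefficient of $M_*$ is at most $1/2$. This fixes $L$ and $c$, and the two cases together give
$$M_*\le\tfrac12M_*+C\Big(AR^s+\sup_{\mathbb B}\|G\|_F\Big).$$
Subtract $M_*/2$ and take $X=X_*$ in (12). □

## 5. Finite Differences – the General Case

*Proof of Theorem 2.1.* We begin with (ii). Let $\mathbb B$ be the given ball, and let $\Omega_0\subseteq\Omega$ be the compact invariant set generated by $\sigma(\mathbb B)$. If a matrix ball about $B_0$ lies in $\mathbb B$, then the vector ball of the same radius about $\sigma(B_0)$ lies in $\Omega_0$.

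Convolve $g$ with a radial mollifier of small support. Near $\Omega_0$ the result is smooth, symmetric and uniformly close to $g$. On each ball of radius $r$ in $\Omega_0$ it is still within $Ar^s$ of a polynomial of degree less than $d$, since it is an average of translates of $g$ and distance to a subspace is a convex function.

Multiply by an invariant smooth cutoff equal to one near $\Omega_0$. Then approximate by a polynomial in the $C^d$ norm on a large ball about the origin, and average over the group. By Taylor's formula, an error that is small in $C^d$ changes the distance to polynomials on a ball of radius $r$ by a small multiple of $r^d$. The radii are bounded and $s<d$, so this is also a small multiple of $r^s$.

We thus obtain symmetric polynomials that converge to $g$ uniformly on $\Omega_0$. By Lemma 2.2, their lifts satisfy (P) on $\mathbb B$ with constants $A+o(1)$. These lifts converge to $G$ uniformly on $\mathbb B$. Applying Proposition 4.2 and passing to the limit proves (ii).

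For (i), take $R>\max\{\|X\|_E,d\|H\|_E\}$. On the ball of radius $2R$ about the origin, $g$ is within $A(2R)^s$ of a polynomial $P$ of degree less than $d$. By averaging, we may take $P$ symmetric. Its lift is annihilated by $\Delta_H^d$, by Lemma 2.2. Now apply (ii) to $g-P$ on the interior of that ball. □

## 6. Derivatives

The passage from differences to derivatives is standard. We include it to show that it introduces no dependence on the dimension.

**LEMMA 6.1.** *Let $s=k+\alpha<d$, with $k\ge0$ an integer and $0<\alpha<1$. Let $G$ be a continuous map from a ball of radius $R$ in a normed space into a Banach space. Suppose $\|G\|\le S$, and $\|\Delta_H^dG\|\le M\|H\|^s$ for all differences inside the ball. Then $G$ is $k$ times Fréchet differentiable on the concentric open ball of radius $R/2$, and there*
$$\sum_{j\le k}R^j\|D^jG\|+R^s[D^kG]_\alpha\le C(MR^s+S),$$
*where $C$ depends only on $s$ and $d$.*

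*Proof.* Assume $R=1$. Take $X$ in the smaller ball, unit vectors $Y_1,\dots,Y_{k+2}$, and a functional $\ell$ of norm one. By the Whitney–Marchaud Theorem, the function $\ell\,G(X+\sum_it_iY_i)$ has $C^s$ norm at most $C(M+S)$ on the cube $|t_i|\le1/(2k+4)$.

So the mixed directional derivatives of $\ell\,G$ up to order $k$ exist, are multilinear in the directions, and satisfy the stated bounds uniformly in $\ell$. They define multilinear maps into the bidual of the target. Taylor's formula along segments shows that these maps are the successive Fréchet derivatives of $G$. In particular, their values lie in the target itself. □

**THEOREM 6.2 (Hölder Derivatives).** *Assume* (1)*, and let $0<\alpha<1$. If $g$ is symmetric and of class $C^k$ on $\mathbb R^n$, with $[D^kg]_\alpha<\infty$, then $G$ is of class $C^k$ and*
$$[D^kg]_\alpha\le[D^kG]_\alpha\le C\,[D^kg]_\alpha,$$
*where $C$ depends only on $k,\alpha,q,\kappa$.*

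*Proof.* Restriction to diagonal matrices gives the first inequality. For the second, put $A=[D^kg]_\alpha$, $s=k+\alpha$ and $d=k+1$. The Taylor polynomial of $g$ of degree $k$ at the origin is symmetric, so its lift has constant $k$th derivative. After subtracting it, $\|G(X)\|_F\le A\|X\|_E^s$. Apply Theorem 2.1(i) and Lemma 6.1 on arbitrarily large balls about the origin. □

The loss of a single derivative gives bounds at integer orders.

**COROLLARY 6.3 (Bounded Derivatives).** *Assume* (1)*. Suppose $g$ is symmetric and of class $C^d$ on $\mathbb R^n$, with $\|g\|_F\le1$ and $\|D^dg\|\le T^d$ everywhere, for some $T>0$. Then $\|D^jG\|\le CT^j$ for all $j<d$, where $C$ depends only on $d,q,\kappa$.*

*Proof.* Put $s=d-1/2$. On a ball of radius $r$, the distance from $g$ to polynomials of degree less than $d$ is at most $\min\{1,(Tr)^d\}\le(Tr)^s$. Apply Theorem 2.1(i), and then Lemma 6.1 with $R=1/T$. □

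For example, derivative bounds for a smoothed indicator of the cube, in the $\ell_\infty$ norm, give derivative bounds for a smoothed indicator of the unit ball of the operator norm. No further factor depending on $n$ or $m$ appears.

*Remark 6.4.* For separable $g$ and $E=F=\ell_\infty$, Theorem 2.1 gives the matrix form of the Hölder–Zygmund estimates in [2]. For non-integer $s\in(0,p]$ and $1<p<\infty$, Theorem 6.2 applies to $x\mapsto(\operatorname{sign}(x_i)|x_i|^s)_i$ as a map from $\ell_p$ to $\ell_{p/s}$. When $s<1$, this is the matrix case, for $p>1$, of the estimate in [17].

*Remark 6.5.* Neither restriction in Theorem 6.2 can simply be dropped. The absolute value is Lipschitz, but its lift is not uniformly Lipschitz in the operator norm [13], so the theorem fails for $k=0$ and $\alpha=1$. It also fails for $k=0$, $E=\ell_1$ and $F=\ell_{1/\alpha}$, by the examples in [3]. Both failures concern matrix-valued lifts. For scalar functions of order at most one, Lidskii's theorem transfers Hölder and Lipschitz constants without (1). We leave open whether (1) is needed for non-integer $s>1$.

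## 7. Smoothness of Unitarily Invariant Norms

Let $E$ be a symmetric Banach sequence space in which the finitely supported vectors are dense. Let $C_E$ be the ideal of compact operators $X$ with $\sigma(X)\in E$, normed by $\|\sigma(X)\|_E$. Arazy [4] showed that first-order smoothness of the norm passes from $E$ to $C_E$; see [12] for a survey of related properties. The higher-order result in [16] concerns $E=\ell_p$.

For $s=k+\alpha$ with $0<\alpha<1$, call a norm *uniformly $C^s$* if it is $k$ times Fréchet differentiable away from the origin and, on the shell $1/2\le\|x\|\le2$, these derivatives are bounded and the last is $\alpha$-Hölder. The next theorem needs no dilation hypothesis, because smoothness implies it.

**THEOREM 7.1 (Smooth Norms).** *For every non-integer $s>1$, the norm of $C_E$ is uniformly $C^s$ if and only if the norm of $E$ is.*

*Proof.* The diagonal operators contain an isometric copy of $E$, which gives one direction.

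Conversely, suppose the norm of $E$ is uniformly $C^s$, and put $q=\min\{s,2\}$. There is a constant $c\ge1$ with
$$\|x+y\|_E^q+\|x-y\|_E^q\le2\|x\|_E^q+2c\|y\|_E^q\quad\text{for all }x,y.$$
For $\|y\|_E\le\|x\|_E/2$ this follows from Taylor's formula and homogeneity. Otherwise it follows from the triangle inequality.

If $x$ and $y$ have disjoint supports, the two terms on the left are equal. By induction, disjointly supported vectors satisfy $\|\sum_ix^i\|_E^q\le c\sum_i\|x^i\|_E^q$. Since $D_ax$ is a sum of $a$ disjointly supported vectors of norm at most $\|x\|_E$, condition (1) holds on every $\mathbb R^n$ with $\kappa=c^{1/q}$.

Now take $g=\|\cdot\|_E$, $\Omega=\{x\in\mathbb R^n:1/2<\|x\|_E<2\}$ and $d=\lfloor s\rfloor+1$. Then $g$ has order $s$, with a constant independent of $n$. Theorem 2.1(ii) gives
$$\big|\Delta_H^d\|\cdot\|_E(X)\big|\le C\|H\|_E^s\qquad\text{when}\quad\tfrac78\le\|X\|_E\le\tfrac98,\quad d\|H\|_E\le\tfrac14,$$
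for matrices of every size. Finite matrices are dense in $C_E$, so the same inequality holds there. Apply Lemma 6.1 on the balls of radius $1/8$ centred on the unit sphere, and use homogeneity. □

For $E=\ell_p$ with $p>1$ not an integer, the theorem shows that the Schatten $p$-norm is uniformly $C^p$. For odd integers $p\ge3$ it gives $p-1$ derivatives. These are the numbers of derivatives found in [16].
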